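# How Often Can Extended Distributed Learning Automata Sample a Given Spanning Tree?

Claude

*Autonomous unpublished manuscript*

### Sharp Limits Imposed by the Random Fire Function

**Abstract.** A network of extended distributed learning automata (eDLA) builds a spanning tree by firing its automata in a random order and letting each select one edge. We ask how much probability any amount of learning can place on one prescribed tree. On the complete graph with $n$ vertices, the answer is at most $4e^{2\sqrt{\ln n}}/n$. Ordinary automata attain this bound on a suitable tree, up to a power of $\ln n$. Over graphs of minimum degree at least $\delta$, with arbitrary policies allowed, the largest attainable probability is $\min\{1,n/\delta^2\}\,n^{o(1)}$. For trees of fixed maximum degree $\Delta\ge3$ in the complete graph, ordinary automata attain order $1/n$, whereas the best tree and unrestricted policy give order $(\Delta-1)^{\log^*n}/n$. In particular, on large dense graphs no reinforcement scheme makes the probability of sampling the optimal tree converge to one.

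## 1 Introduction

A learning automaton adjusts a probability vector over its actions in response to a random environment [8]. Networks of such automata have been used to search stochastic graphs for shortest paths [2] and minimum spanning trees [1]. Mollakhalili Meybodi and Meybodi [7] placed both tasks in one model, the eDLA, in which a *Fire function* decides which automaton acts next. For spanning trees this decision is random.

Random firing has a cost. There are $n$ automata but only $n-1$ tree edges, so one automaton must stay idle, and those that fire early must guess which one. The convergence analysis of [7] does not see this effect, because it identifies the probability of a sub-graph with a product of action probabilities. We therefore ask: **how large can the true probability of a prescribed tree be made?**

The closest earlier work comes from a different subject. In the semi-random process without replacement of Gilboa and Hefetz [3], vertices are offered in uniformly random order and a player adds an edge at each. On complete graphs, with unrestricted policies, our quantity is their probability of building a labelled tree in $n-1$ rounds. They ask for its value on every tree. Their Proposition 8.1 treats paths and stars, where the orders are $1/n$ and $(\ln n)/n$.

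We give a recursion for every tree and determine its maximum up to a power of $\ln n$. This maximum exceeds the value of the star by more than every such power. We also determine the order of the maximum for bounded degree. Finally, we treat two features of the eDLA that are absent from [3]: activation spreads along a given graph, and an automaton carries only a probability vector. To our knowledge, the question has not been studied with either feature. Our proofs use a controlled version of the random cutting of trees [6], represented by independent clocks as in [4].

Section 2 fixes the model and Section 3 reduces it to a game on trees. Section 4 states and proves the three main theorems. Section 5 gives examples, and Section 6 concludes.

## 2 Stochastic Graph, Learning Automata and eDLA

### 2.1 Stochastic graph

Let $G$ be a connected simple graph on $n\ge2$ vertices with random edge weights, and let $T$ be a spanning tree. One may think of $T$ as the tree of minimum expected weight. Our bounds hold even if $T$ is known in advance, so the weights play no further role.

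### 2.2 A run of the eDLA

We use the spanning tree mechanism of [7, Table 1], taking its random choices to be uniform. Initially a uniformly random root is *Active*, all other vertices are *Passive*, and the selected forest is empty. The following steps are repeated until every vertex has fired.

- A uniformly random Active vertex $u$ *fires* and becomes *Off*. Its Passive neighbours become Active.
- An edge at $u$ is *available* if it joins two components of the selected forest. If there is such an edge, $u$ selects one. Otherwise $u$ is *idle*.

The run *succeeds* if the final forest is $T$.

### 2.3 Policies

A *policy* is any rule, possibly randomized, that selects an available edge using the history of the run. A policy is *ordinary* if each vertex has a positive probability vector on its edges and samples from it after scaling to the available ones [9]. Every run of the algorithm in [7] uses an ordinary policy.

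Let $Q(G,T)$ be the largest success probability of any policy. Let $Q_0(G,T)\le Q(G,T)$ be the supremum over ordinary policies. Whatever the reinforcement scheme, learning rate or threshold, $Q_0(G,T)$ bounds the probability that the eDLA samples $T$ at each stage.

In a *priority policy*, each vertex ranks its edges and selects the best available one.

**Lemma 1.** *$Q_0(G,T)$ is the largest success probability of a priority policy.*

*Proof.* A priority policy is the limit of the ordinary policies with vectors proportional to $\varepsilon^{\mathrm{rank}}$ as $\varepsilon\to0$. For the converse we use a standard representation of Luce's choice rule [5]. Give each action an independent exponential variable whose rate is its probability, and rank the actions by increasing value. This reproduces the scaled probabilities on every available set. Since each vertex acts once, an ordinary policy is a mixture of priority policies. ∎

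### 2.4 Continuous time

Give each vertex an independent Poisson clock of rate one, and let it fire at its first ring after activation. This gives the firing order above. Write $a_v$ for the activation time of $v$ and $a_v+\xi_v$ for its firing time. The $\xi_v$ are independent exponential variables of mean one. Let $\mathcal F_t$ denote the history up to time $t$.

On $K_n$ the firing order is uniform, so there we take all $a_v=0$.

## 3 The Candidate Tree

A vertex *points to* $z$ if it selects the first edge of its path to $z$ in $T$.

**Lemma 2.** *In a successful run exactly one vertex $z$ is idle. All other vertices point to $z$, and $z$ fires after all its neighbours in $G$.*

*Proof.* The $n-1$ edges are selected by distinct vertices, so exactly one vertex $z$ is idle. The edges of $T$ at $z$ are selected by their other ends, and induction on the distance from $z$ shows that every other vertex points to $z$. When $z$ fires, each neighbour $w$ in $G$ lies in its component. Hence the first edge of the path from $w$ to $z$ has already been selected, necessarily by $w$. ∎

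The *candidate tree* $C_t$ consists of the vertices unfired at time $t$ to which all fired vertices point. Initially it is $T$. When $u$ fires, it is intersected with one component of $T-u$ or becomes empty.

This leads to the *cutting game* on a tree $S$. The vertices fire at independent exponential times of mean one. A player holds a subtree $H_t$, with $H_0=S$. When a held vertex fires, it is deleted and the player keeps one of the resulting components, if there is one. The player may also discard everything at any time.

If a subtree $K\subseteq C_s$ consists of Active vertices, then $(C_{s+t}\cap K)_{t\ge0}$ is a play of the cutting game on $K$.

Define $f(\emptyset)=0$, put $f=1$ on single vertices, and let

$$(|S|-1)f(S)=\sum_{u\in S}\ \max_{K\text{ a component of }S-u}f(K).\tag{1}$$

An empty maximum is zero, so (1) also holds when $|S|=1$.

**Lemma 3.**

1. *If $K$ is a non-empty subtree of $S$, then $1\le f(K)\le f(S)$.*
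2. *In the cutting game, $e^tf(H_t)$ is a supermartingale. It is a martingale if the player always keeps a component with largest $f$. In particular, $\Pr(H_t\ne\emptyset)\le f(S)e^{-t}$.*
3. *$Q(K_n,T)=f(T)/n$. In particular, $f(T)\le n$.*

*Proof.* For part 1, use induction on $|S|$. Each $u\notin K$ contributes at least $f(K)$ to (1), and the vertices of $K$ together contribute at least $(|K|-1)f(K)$. Thus $f(S)\ge f(K)$. Comparison with a single vertex gives $f\ge1$.

For part 2, when the player holds $H$, the drift of $e^tf(H_t)$ is at most

$$e^t\Big[f(H)+\sum_{u\in H}\big(\max_K f(K)-f(H)\big)\Big]=0,$$

where $K$ ranges over the components of $H-u$. Equality holds for the stated strategy.

For part 3, suppose that $j\ge2$ vertices are unfired and that the candidate tree $C$ has $m$ vertices. After one more firing, the quantity $f(C)/j$ has expected value at most

$$\frac{(j-m)f(C)+(m-1)f(C)}{j(j-1)}=\frac{f(C)}j.$$

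When $j=1$, this quantity is the indicator of success. Equality holds throughout under Algorithm 1. Its edges are available, since they all point to a common vertex and are therefore distinct edges of $T$. ∎

> **Algorithm 1: an optimal policy on $K_n$.** Start with $C=T$. When $u$ fires:
> 1. If $u\in C$, replace $C$ by a component of $C-u$ with largest $f$, or by $\emptyset$ if there is none.
> 2. If $C\neq\emptyset$, select the edge of $T$ leading from $u$ towards $C$. Otherwise act arbitrarily.

## 4 Asymptotic Behavior of the Sampling Probability

### 4.1 Complete graphs

**Theorem 1.** *Every tree $T$ on $n$ vertices satisfies $f(T)\le4e^{2\sqrt{\ln n}}$. Moreover,*

$$\Omega\Big(\frac{e^{2\sqrt{\ln n}}}{n(\ln n)^{5/2}}\Big)\le\max_TQ_0(K_n,T)\le\max_TQ(K_n,T)\le\frac{4e^{2\sqrt{\ln n}}}{n}.$$

*Proof.* There are three stages. We express $f$ through a stopping time, bound a high moment, and then construct a nearly extremal tree.

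**Stage 1: a stopping identity.** Root $T$ anywhere. Let $S_v(t)$ consist of $v$ and the descendants joined to $v$ by a path whose vertices other than $v$ are unfired at time $t$. Put

$$X_v(t)=f(S_v(t)),\qquad Y_v(t)=\max\{X_c(t):c\text{ is a child of }v\text{ unfired at time }t\}.$$

Both depend only on the clocks strictly below $v$.

For $u\ne v$ in $S=S_v(t)$, let $S^u$ be the component of $S-u$ containing $v$. Equation (1) becomes

$$Y_v(t)+\sum_{u\in S\setminus\{v\}}\big(\max\{f(S^u),Y_u(t)\}-X_v(t)\big)=0.\tag{2}$$

Fix $s$. Let $\sigma$ be the first time after $s$ at which some $u\ne v$ in the current tree $S_v$ fires with $Y_u>f(S^u)$. Put $Z=Y_u(\sigma)$, or $Z=1$ if $\sigma=\infty$. By (2), the process

$$\int_s^{t\wedge\sigma}Y_v(r)\,dr+X_v(t)\mathbf 1_{\{t<\sigma\}}+Z\mathbf 1_{\{t\ge\sigma\}}$$

has zero drift. It is dominated by the integrable variable $n(1+\max_u\xi_u)$, and $X_v(t)$ eventually equals one. Hence

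$$X_v(s)=\mathbb E\Big[\int_s^\sigma Y_v(t)\,dt+Z\ \Big|\ \mathcal F_s\Big].\tag{3}$$

**Stage 2: a moment bound.** Let $w_v=\sum_x2^{-\operatorname{dist}(v,x)}$, summed over $v$ and its descendants. Then $w_v\ge1$ and $\sum_vw_v\le2n$. The weights of the vertices $d$ levels below $v$ sum to at most $2^dw_v$.

Fix $q\ge1$ and define

$$\lambda(t)=(4e^{-t})^{1/q},\qquad A(t)=e^{q\lambda(t)}.$$

Thus $A'=-\lambda A$, $A(\ln4)=e^q$ and $A(\infty)=1$.

**Lemma 4.** *For all $v$ and all $s\ge\ln4$, we have $\mathbb E X_v(s)^q\le w_vA(s)^q$.*

*Proof.* We use induction from the leaves. Let $u$ be $v$ or a descendant of $v$, and let $t\ge\ln 4$. Bounding a maximum by a sum gives

$$\mathbb EY_u(t)^q\le e^{-t}\sum_{c\text{ a child of }u}w_cA(t)^q\le\tfrac12w_u\lambda(t)^qA(t)^q.\tag{4}$$

The measure $\lambda A\,dt$ on $(s,\sigma)$, together with an atom of mass $A(\sigma)$, has total mass $A(s)$. Apply Jensen's inequality first to the conditional expectation in (3) and then to this measure:

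$$\mathbb EX_v(s)^q\le A(s)^{q-1}\,\mathbb E\Big[\int_s^\infty Y_v^q(\lambda A)^{1-q}dt+Z^qA(\sigma)^{1-q}\Big].\tag{5}$$

By (4), the integral has expectation at most $\frac12w_v\int_s^\infty\lambda A\,dt$.

For the last term, the case $\sigma=\infty$ contributes at most one. Otherwise we sum over the possible vertices $u$. Suppose $u$ lies $d\geq1$ levels below $v$. The density of the event that $u$ fires at time $t$ with the $d-1$ intermediate vertices unfired is $e^{-dt}$. These clocks are independent of $Y_u(t)$. Therefore

$$\mathbb E\big[Z^qA(\sigma)^{1-q}\big]\le1+\frac{w_v}2\int_s^\infty\sum_{d\ge1}(2e^{-t})^d\lambda^qA\,dt\le1+\frac{w_v}2\int_s^\infty\lambda A\,dt,$$

because $2e^{-t}\le\frac12$ and $\lambda\le1$. The expectation on the right of (5) is thus at most $1+w_v(A(s)-1)\le w_vA(s)$. ∎

Play the martingale strategy of Lemma 3 until time $s=\ln4$. The held tree is then empty or equal to $S_v(s)$ for an unfired vertex $v$. Consequently

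$$f(T)=4\,\mathbb Ef(H_s)\le4\Big(\frac14\sum_v\mathbb EX_v(s)^q\Big)^{1/q}\le4n^{1/q}e^q.$$

For $n\ge3$ take $q=\sqrt{\ln n}$. For $n\le2$ we have $f\le2$. This proves the upper bound.

**Stage 3: the construction.** Since $Q_0>0$, we may assume that $n$ is large. Put

$$k=\lfloor\sqrt{\ln n}\rfloor,\qquad L=\ln n-4k\ln k,\qquad x=(2k)^ke^L.$$

Consider the infinite tree of finite sequences of positive integers, in which a child extends its parent by one term. Take the sequences of length at most $k$ whose product is at most $x$. Their number is at most

$$(k+1)x(1+\ln x)^k\le(k+1)(4k^3)^ke^L\le n.$$

Add further children of the root to obtain a tree $T$ on exactly $n$ vertices. Each vertex ranks its parent edge first, if it has one, then its child edges in numerical order, and then the edges outside $T$.

Give clocks to the whole infinite tree. Let $u_0$ be the root and let $s_j$ be the firing time of $u_{j-1}$. Let $u_j$ be the first child of $u_{j-1}$ unfired at time $s_j$, and let $i_j$ be its last term. The times $s_j$ form a Poisson process of rate one. Given these times, $i_j$ is geometric with mean $e^{s_j}$.

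Suppose that $u_k$ belongs to $T$ and is the last vertex of $T$ to fire. Then $u_{j-1}$ selects the edge to $u_j$ for each $j\le k$, and every vertex off this path selects its parent edge. So the run succeeds.

Let $t=\ln(2n)$. The event

$$s_1+\dots+s_k\le L,\qquad s_{k+1}>t$$

has probability $e^{-t}L^k/(k!)^2$. Given such times, Markov's inequality shows that, with probability at least $\frac12$, we have $i_j\le2ke^{s_j}$ for all $j\le k$. This puts $u_k$ in $T$.

Now condition also on $i_1,\dots,i_k$. Every other vertex of $T$ either is known to fire before $t$ or has an unexamined clock. All of them fire before $t$ with probability at least $1-ne^{-t}=\frac12$. By Lemma 1 and Stirling's formula,

$$Q_0(K_n,T)\ge\frac{L^k}{8n(k!)^2}\ge\frac{k^{2k}(1-4k^{-1}\ln k)^k}{8n(k!)^2}=\Omega\Big(\frac{e^{2k}}{nk^5}\Big).$$

This completes the proof of Theorem 1. ∎

### 4.2 Graphs of given minimum degree

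On a general graph, a policy can move the candidate tree into a region that is still Passive and try again. The next theorem measures the benefit.

**Theorem 2.** *If $G$ has minimum degree at least $\delta$, then every spanning tree $T$ satisfies*

$$Q(G,T)=O\Big((\ln n)^9e^{2\sqrt{\ln n}}\,\frac n{\delta^2}\Big).$$

*Conversely, for every integer $1\le\delta<n$ there are such $G$ and $T$ with $Q(G,T)=\Omega(\min\{1,n/\delta^2\})$. For these examples, $Q(G,T)\to1$ if $\delta=o(\sqrt n)$. All implied constants are absolute.*

*Proof.* We first show that few Active vertices have a neighbour that stays Passive. We then cover a run by few cutting games. The last stage gives the construction.

For the upper bound we may assume that $n$ is large and $\delta\ge\sqrt n$. Put

$$\ell=\ln n,\quad\Lambda=\lceil4\ell\rceil,\quad\eta=1/\Lambda,\quad r=\lceil216\,\ell\Lambda^2\rceil,\quad\theta=\ln\frac{\delta}{3\ell}.$$

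**Stage 1: the boundary of the Active set.** Let $B_t$ be the set of vertices that are Active at time $t$ and have a neighbour still Passive at time $t+\eta$. Let $R_t$ be the set of vertices within distance two in $G$ of a vertex Active at time $t$.

**Lemma 5.** *For fixed $t$, with probability at least $1-2n^{-5}$, we have $|B_t|\le2r^2|R_t|/\delta$.*

*Proof.* Condition on $\mathcal F_t$. Call a vertex $z$ *quick* if it is not Passive, or if there is a matching of $r$ edges between Active vertices and Passive neighbours of $z$.

In the second case, $z$ is activated by time $t+2\eta/3$ provided that, on some matching edge, the Active end rings in $(t,t+\eta/3]$ and the other end rings in $(t+\eta/3,t+2\eta/3]$. This fails with probability at most $e^{-r\eta^2/36}\le n^{-6}$.

If a vertex has at least $r$ quick neighbours, one of them rings in $(t+2\eta/3,t+\eta]$, except with probability at most $e^{-r\eta/3}\le n^{-6}$. Let $P$ be the set of Passive vertices with fewer than $r$ quick neighbours. With probability at least $1-2n^{-5}$, every vertex still Passive at time $t+\eta$ lies in $P$.

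Take a maximal matching $M$ between the Active set and $P$. Every vertex of $B_t$ is then adjacent to a matched vertex of $P$. Each vertex of $P$ has fewer than $r$ Active neighbours, so $|B_t|\le r|M|$.

Each matched vertex of $P$ has at least $\delta-r\ge\delta/2$ neighbours that are not quick, all in $R_t$. A vertex that is not quick is adjacent to fewer than $r$ matched vertices of $P$. Hence $|M|\delta/2\le r|R_t|$. ∎

**Stage 2: counting cutting games.** With probability $1-O(n^{-2})$, all of the following hold.

- **(a)** $\xi_v\le3\ell$ for every $v$.
- **(b)** No path of $T$ with $\Lambda$ vertices has $\xi_v\ge1$ throughout.
- **(c)** Every vertex $v$ that fires after all its neighbours has $\xi_v>\theta$.
- **(d)** The bound of Lemma 5 holds at every multiple of $\eta$ in $[0,3\ell n+1]$. We call these the *grid times*.

Items (a), (b) and (d) follow from union bounds. For (c), at most one neighbour of $v$ has fired by time $a_v$. The others all ring in the next $\theta$ time units with probability at most $(1-e^{-\theta})^{\delta-1}=O(n^{-3})$.

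For an integer $s\in[0,3\ell n]$, restrict $C_{s+2}$ to the vertices with $a_v\le s+1$. Call a component an *$s$-piece* if it contains a vertex with $a_v\le s$. The $s$-pieces are determined by $\mathcal F_{s+2}$, and their vertices are Active at time $s+2$. Let $N$ be the total number of pieces over all $s$. We bound $N$ under (a)–(d).

The diameter of $G$ is $O(n/\delta)$, since the neighbourhoods of every third vertex on a shortest path are disjoint. By (a), the run lasts $O(\ell n/\delta)$ time units. This bounds the number of pieces that equal the whole of $C_{s+2}$.

Let $K$ be any other $s$-piece. Its vertices have $\xi_v\ge1$. By (b), some path of at most $\Lambda$ edges starts at a vertex of $K$ with $a_v\le s$, stays in $K$ until its last edge, and ends at a vertex activated after $s+1$. Along this path the integer

$$j(v)=\max\{0,\lceil(a_v-s)/\eta\rceil\}$$

goes from $0$ to at least $\Lambda+1$. Some edge $xy$ with $x\in K$ therefore has $j(y)\ge j(x)+2$. Thus $x\in B_t$ at the grid time $t=s+j(x)\eta\in[s,s+1]$.

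The $s$-pieces are disjoint, and each grid time lies in at most two such intervals. So there are at most $2\sum_t|B_t|$ pieces of this second kind, where the sum runs over grid times.

By (a), adjacent vertices have activation times within $3\ell$ of each other. Hence $z\in R_t$ implies $|a_z-t|\le9\ell$, and $\sum_t|R_t|=O(n\ell^2)$. Since $r=O(\ell^3)$, item (d) gives $N=O(\ell^8n/\delta)$. We always have $N=O(\ell n^2)$, so also

$$\mathbb EN=O(\ell^8n/\delta).$$

Suppose that the run succeeds and that (a) and (c) hold. Let $z$ be the idle vertex and put $s=\lceil a_z\rceil$. By Lemma 2, $z$ belongs to an $s$-piece and is still a candidate at time $s+\theta-1$. Given $\mathcal F_{s+2}$, a piece $K$ retains a candidate this long with probability at most $f(K)e^{3-\theta}$, by Lemma 3. Theorem 1 now yields

$$Q(G,T)\le O(n^{-2})+4e^{2\sqrt\ell}e^{3-\theta}\,\mathbb EN=O\big(\ell^9e^{2\sqrt\ell}n/\delta^2\big).$$

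**Stage 3: repeated trials.** Let $k=\lfloor n/(\delta+1)\rfloor$. If $k=1$, take $G=K_n$, where $Q\ge1/n=\Omega(n/\delta^2)$.

Otherwise divide the vertices into $k$ cliques with sizes between $\delta+1$ and $2\delta+1$. Choose a hub $h_j$ in clique $j$, and for $j<k$ join it to every vertex of clique $j+1$. Let $T$ consist of the path $h_1\dots h_k$ and, in each clique, the star centred at the hub.

Suppose that the root lies in clique $i$. For $j>i$, all of clique $j$ becomes Active when $h_{j-1}$ fires. Call such an index $j$ *lucky* if $h_j$ fires second to last in its clique. These events are independent, and each has probability at least $1/(3\delta)$.

Let the non-hubs select their star edges. Let each hub select the edge to the next hub, until the first lucky hub $h_j$ fires. That hub selects the edge to the one unfired vertex $z$ of its clique. Hubs of larger index, which all fire later, select the edge to the preceding hub. When $z$ fires, all its neighbours lie in its component. It is therefore idle, and the run succeeds. Hence

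$$Q(G,T)\ge1-\mathbb E\Big(1-\frac1{3\delta}\Big)^{k-i}.$$

Each value of $i$ has probability between $1/(2k)$ and $2/k$. It follows that $Q\ge\frac16(1-e^{-k/(6\delta)})$ and $Q\ge1-6\delta/k$. Since $k\ge n/(3\delta)$, both claims follow. ∎

### 4.3 Trees of bounded degree

Let $\log^*n$ be the number of applications of $\ln$ needed to bring $n$ down to at most one.

**Theorem 3.** *Fix $\Delta\ge3$. Every $n$-vertex tree of maximum degree at most $\Delta$ satisfies*

$$\frac1n\le Q_0(K_n,T)\le\frac{2e^{\Delta-1}}n.$$

*The maximum of $Q(K_n,T)$ over these trees is $\Theta\big((\Delta-1)^{\log^*n}/n\big)$, with constants depending only on $\Delta$.*

*Proof.* Put $b=\Delta-1$. We treat ordinary policies first, and then prove the two bounds for arbitrary policies.

**Stage 1: ordinary policies.** If all other vertices prefer the edge towards a fixed vertex $z$, the run succeeds whenever $z$ fires last. Thus $Q_0\ge1/n$.

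For the upper bound, fix a priority policy, and let $p(v)$ be the best-ranked neighbour of $v$ in $T$. Call an edge $xy$ *mutual* if $p(x)=y$ and $p(y)=x$. There are $m\ge1$ mutual edges, and they are vertex-disjoint. Given $z$, put $z_j=p^j(z)$, and let $d$ be least such that $z_dz_{d+1}$ is mutual. Then $z_0,\dots,z_{d+1}$ is a path.

Suppose the run succeeds with $z$ idle, so that $z$ fires last. For $1\le j\le d$, the vertex $z_j$ points to $z$ although it prefers $z_{j+1}$. Hence $z_{j+1}$ fires before $z_j$. For the same reason, on every other mutual edge the end farther from $z$ fires first.

The path and the other mutual edges are disjoint, so these conditions have probability $2^{1-m}/(n(d+1)!)$. Each mutual edge and each $d$ account for at most $2b^d$ vertices $z$. The success probability is therefore at most

$$\frac{m2^{1-m}}n\sum_{d\ge0}\frac{2b^d}{(d+1)!}\le\frac{2e^b}n.$$

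Lemma 1 finishes this stage.

**Stage 2: the upper bound for arbitrary policies.** Let $F(n)$ be the largest value of $f$ on trees with at most $n$ vertices and maximum degree at most $\Delta$. Root such a tree at a leaf, so that each vertex has at most $b$ children. For large $n$, put

$$\varepsilon=1/\ln n,\qquad e^{-t}=(1-\varepsilon)/b,\qquad m=\lceil6\ln^3n\rceil.$$

If $|S_v(t)|>m$, then the first $m$ vertices in a breadth-first search of $S_v(t)$ have at least $m$ unfired children in total. By Chernoff's bound, this has probability at most

$$\Pr\big(\mathrm{Bin}(bm,e^{-t})\ge m\big)\le e^{-\varepsilon^2m/2}\le n^{-3}.$$

A union bound over $v$ and Lemma 3 give

$$F(n)\le e^t\big(F(m)+1/n\big)\le b\big(1+O(1/\ln n)\big)F(\lceil6\ln^3n\rceil).$$

Iteration reaches a fixed constant in $\log^*n+O(1)$ steps, and the product of the error factors is bounded. Thus $F(n)=O(b^{\log^*n})$.

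**Stage 3: the lower bound.** Let $T_h$ be the complete $b$-ary tree of height $h$.

**Lemma 6.** *For large $h$ and $h'=\lfloor\frac12\log_bh\rfloor$, we have $f(T_h)\ge b\,(1-O(h^{-1/10}))f(T_{h'})$.*

*Proof.* Put $\varepsilon=h^{-1/10}$, $e^{-t_0}=(1+\varepsilon)/b$ and $M=\lceil h^{1/5}\rceil$.

Suppose no clock below a vertex $v$ has been examined. At a time $t\le t_0$, the generations of $S_v(t)$, down to the leaves of $T_h$, form a branching process with offspring mean $\mu\ge1+\varepsilon$ and variance at most $\mu$. Generation $D$ has second moment at most $\mu^{2D}\mu/(\mu-1)$. By the Paley–Zygmund inequality,

$$\Pr\big(\text{generation }D\text{ has at least }\tfrac12(1+\varepsilon)^D\text{ vertices}\big)\ge\varepsilon/8.\tag{6}$$

In the cutting game, the player watches a subtree $K$ of the held tree. It is a union of $M$ downward paths of length $M$, from a common vertex to $M$ distinct *tips*. No clock below the tips has been examined. Initially $K$ starts at the root.

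When a vertex outside $K$ fires, the player keeps the component containing $K$. When a vertex of $K$ fires, the player keeps a component containing at least $(M-1)/\Delta$ tips. The player examines $M$ levels below these tips and chooses a new $K$ starting at one of them. Since $(1+\varepsilon)^M\ge2M$, inequality (6) shows that this renewal fails with probability at most

$$(1-\varepsilon/8)^{(M-1)/\Delta}=e^{-\Omega(h^{1/10})}.$$

The evolution of $K$ depends only on examined clocks, so (6) applies at every renewal. The player gives up after a failure or after $\sqrt h$ renewals.

The expected number of renewals before $t_0$ is at most $(M^2+1)t_0=O(h^{2/5})$. So with probability $1-O(h^{-1/10})$ the player reaches $t_0$, with tips at depth $O(M\sqrt h)\le h/3$.

At time $t_0$, apply (6) below all $M$ tips with $D=\lfloor h/3\rfloor$. Except with probability $e^{-\Omega(h^{1/10})}$, this finds $e^{\Omega(h^{9/10})}$ held vertices on one level of depth at most $2h/3$. Each is the root of an entirely unfired copy of $T_{h'}$ with probability at least $b^{-2\sqrt h}$, independently of the others.

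Hence $H_{t_0}$ contains a copy of $T_{h'}$ with probability $1-O(h^{-1/10})$. Lemma 3 gives $f(T_h)\ge e^{t_0}\mathbb Ef(H_{t_0})$, and monotonicity of $f$ proves the claim. ∎

Lemma 6 can be iterated $\log^*h-O(1)$ times, with the product of the error factors bounded away from zero. Thus $f(T_h)=\Omega(b^{\log^*h})$. Take $h=\lfloor\log_bn\rfloor-1$ and attach a path to a leaf to reach $n$ vertices. Lemma 3 completes the proof of Theorem 3. ∎

## 5 Examples

Recursion (1) gives the following exact values. The obstruction is already present on a triangle.

| $n$ | $Q(K_n,\text{path})$ | $Q(K_n,\text{star})$ | $Q(K_n,\text{remaining tree})$ |
|---|---|---|---|
| 3 | 5/6 | 5/6 | – |
| 4 | 3/4 | 17/24 | – |
| 5 | 13/20 | 37/60 | 2/3 |

It is also present on the eight-vertex benchmark Alex1-a used in [7]. The optimal tree has edges 13, 23, 25, 34, 56, 67, 78. The other edges are 12, 14, 36, 37, 47, 48, 68. With probability $1/8$ the root is vertex 3, which must select a tree edge. We apply Lemma 2 to each choice.

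- If it selects 13 or 34, the only candidate fires next with probability $1/5$, and the run fails.
- If it selects 23, vertex 6 fires next with probability $1/5$. All remaining vertices are then Active, and the candidates lie in $\{2,5\}$ or in $\{7,8\}$. In the first case the run fails if 5, 2, 1 fire in this order. In the second it fails if 4 fires after both 7 and 8. Either event has probability at least $1/6$.

Thus every policy fails on this benchmark with probability at least $1/240$.

## 6 Conclusion

The random Fire function limits what an eDLA can sample, regardless of how it learns. Theorem 1 of [7], read as a statement about the probability of sampling the optimal spanning tree, therefore fails. For every fixed $\varepsilon>0$, that probability tends to zero with $n$, uniformly over all stages, on graphs of minimum degree at least $n^{1/2+\varepsilon}$. For arbitrary policies, the exponent $1/2$ cannot be lowered.

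These bounds do not prevent the product of action probabilities from approaching one. Nor do they prevent a tree from being read off the learned vectors. The obstruction also has a simple remedy: choose a vertex $z$ with $G-z$ connected and let it always fire last. Ordinary automata can then sample any prescribed tree with probability arbitrarily close to one, by pointing to $z$.

The construction in Theorem 2 uses a policy that is not ordinary. We leave open whether $Q_0(G,T)\le n^{o(1)}/\delta$ holds on every graph of minimum degree $\delta$.
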